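# A Short Convergence Proof for the Incremental Aggregated Riemannian Gradient Method for Distributed PCA

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the convergence of IARG-PCA, the method of Wang, Jiao, Wai, and Gu (2023) for computing the leading principal component of data held by several agents. The method steps along a sum of outdated Riemannian gradients, and its existing analyses derive and solve a recurrence with delays. In this paper, we give an elementary proof that needs no such recurrence. We show that the aggregated gradient always differs from the current gradient by at most a small fraction of the latter's norm, and that any step with this property improves the alignment with the leading eigenvector. These two facts yield the original theorem with all of its constants. The same proof shows that the error contracts at every iteration, allows larger step sizes, and covers every initial point that is not orthogonal to the leading eigenvector.

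## 1 INTRODUCTION

Principal component analysis (PCA) looks for the direction along which a centered dataset varies most (Hotelling, 1933). Let the data be split among $N$ agents, with agent $i$ holding the columns $x_i^1,\dots,x_i^{n_i}$ of a matrix $X_i\in\mathbb R^{d\times n_i}$, and put $n:=\sum_i n_i$. The desired direction solves

$$
\min_{w\in\mathbb S^{d-1}}\ \mathcal F(w):=-w^\top Aw,\qquad A:=\sum_{i=1}^N A_i,\qquad A_i:=\frac1nX_iX_i^\top, \tag{1}
$$

where $\mathbb S^{d-1}$ is the unit sphere in $\mathbb R^d$. Throughout, $\|\cdot\|$ is the Euclidean norm of a vector or the spectral norm of a matrix.

Wang et al. (2023) introduced the incremental aggregated Riemannian gradient method (IARG-PCA) for Problem (1). It activates one agent at a time and reuses the gradients that the other agents computed earlier. Their main theorem gives deterministic linear convergence under bounded delays. Its proof separates an exact gradient term from a multiplicative and an additive perturbation, bounds the three separately, and solves the resulting delayed recurrence with a result of Aytekin et al. (2016). Seven lemmas are used in all. Our aim is to reach the same conclusion by a much shorter route.

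### 1.1 Our Contributions

Our proof consists of two short lemmas and relies on no external result.

- **The delays are removed before convergence is studied.** We show that IARG-PCA is Riemannian gradient descent (RGD) with a small *relative* error in the gradient (Lemma 2). The distance traveled during one delay window is bounded by a multiple of the current gradient norm plus half of that same distance, and rearranging gives the claim. The argument involves neither the eigengap nor the solution.

- **Convergence becomes a statement about one step.** We show that a step with small relative error improves the inner product with the leading eigenvector (Lemma 1). This single inequality gives the rate, keeps the iterates in the initial region, and preserves the sign of the inner product.

### 1.2 Related Works

We now describe the closest analyses and the ideas that we take from earlier work.

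**Incremental Aggregation for PCA:** Wang, Hu, and Wai (2026) extend IARG-PCA to $k$-dimensional eigenspaces. For $k=1$, their update is that of IARG-PCA up to a scaling of the step size. With maximal delay $T$ and eigengap $\Delta$, they obtain the complexity $\mathcal O(T\Delta^{-3/2}\log(1/(\Delta\epsilon)))$ in a broad basin and $\mathcal O(T\Delta^{-1}\log(1/\epsilon))$ locally. The exponent $3/2$, which also comes out of our proof, is therefore due to them. Their analysis combines an expansion of the Grassmann logarithm, a gradient-dominance inequality, a Lyapunov argument for basin invariance, and a delayed recursion. Table 1 compares the proofs.

Table 1: Structure of the convergence proofs for aggregated Riemannian gradients in PCA.

| | Gradient error bounded by | Iterates kept in the basin by | Final step |
|---|---|---|---|
| Wang et al. (2023) | Past aggregated gradients and past suboptimalities | Induction on the final rate | Delayed recurrence |
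| Wang et al. (2026) | Past aggregated gradients | Lyapunov argument | Delayed recurrence |
| This paper | Current gradient | Monotone alignment | One-step contraction |

**Incremental Aggregation in Euclidean Space:** The incremental aggregated gradient (IAG) method is due to Blatt et al. (2007). Gürbüzbalaban et al. (2017) view it as a gradient method with errors and bound the error by the length of the recent path. We start from the same bound. Its two ingredients on the sphere, (12) and (13) below, correspond to Lemmas 5 and 6 of Wang et al. (2023), and we prove both directly. Zhu et al. (2026) give a short Euclidean analysis of IAG through a Lyapunov function that adds a weighted window of past gradients to the objective. For Problem (1), a decrease of the objective does not by itself control the angle to the solution. Indeed, for a small eigengap, a point at angle $\pi/4$ from the solution can have a worse objective value than a saddle point.

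**Exact and Inexact Gradient Methods:** Gradient descent with relative error is classical (Polyak, 1987, Section 4.2.3). The three relations in (10) below are extrinsic forms of the quadratic growth, smoothness, and weak quasi-convexity used by Alimisis et al. (2021) to analyze RGD for PCA. They also deduce the invariance of a spherical cap from a one-step contraction. The principle that a slowly varying quantity is comparable with its own recent past is familiar from delay differential equations; see, e.g., Haskovec (2020). Lemma 2 applies this principle to the gradient norm. We are not aware of an earlier analysis of IAG-type methods that proceeds in this way.

## 2 ALGORITHM DESCRIPTION

For $w\in\mathbb S^{d-1}$, define

$$
G_i(w):=-(I-ww^\top)A_iw,\qquad G(w):=\sum_{i=1}^NG_i(w)=-(I-ww^\top)Aw. \tag{2}
$$

Thus $G$ is the Riemannian gradient $\operatorname{grad}\mathcal F$ in the normalization of Wang et al. (2023), which absorbs a factor $2$ into the step size. Given $w^0\in\mathbb S^{d-1}$ and $\eta>0$, IARG-PCA computes, for $t=0,1,2,\dots$,

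$$
g^t:=\sum_{i=1}^NG_i\big(w^{\tau_i(t)}\big),\qquad w^{t+1}:=\frac{w^t-\eta g^t}{\|w^t-\eta g^t\|}. \tag{3}
$$

Here $\tau_i(t)\in\{0,\dots,t\}$ indexes the iterate at which agent $i$ last evaluated $G_i$. On a network, the iterate and the aggregate travel along a closed walk through all agents. Each visited agent replaces its own summand of $g^t$ and takes one step.

**Remark 1.** Recursion (3) is the one analyzed by Wang et al. (2023), with the sign of $g^t$ as in their Algorithm 1. Since $\tau_i(0)=0$, agent $i$ starts with $G_i(w^0)$ in memory, which takes one preliminary pass over the network. Their error bound (28) uses this initialization, and Wang et al. (2026) prescribe it explicitly.

The 2023 pseudocode instead sets the stored vectors to zero, and under that reading the bound (7) below is false. For example, let two agents hold $\pm(2,1)^\top$ and $\pm(2,-1)^\top$, so that $A=\operatorname{Diag}(4,1)$. The point $w^0=(1,0)^\top$ has zero error, yet a step along $-G_1(w^0)=(0,1)^\top$ alone makes the error positive. The theorem is therefore a statement about (3).

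## 3 MAIN RESULTS

We work under the three assumptions of Wang et al. (2023).

**Assumption 1.** *Every sample satisfies $\|x_i^j\|^2\le R$, where $R>0$.*

**Assumption 2.** *The eigenvalues of $A$ satisfy $\lambda_1>\lambda_2\ge\dots\ge\lambda_d$.*

**Assumption 3.** *The delays are at most $T\ge0$, that is, $(t-T)_+\le\tau_i(t)\le t$ for every $i$ and $t$.*

We take $T$ to be an integer, since rounding it down preserves Assumption 3 and only relaxes the step size conditions below. Let $v_1$ be a unit eigenvector for $\lambda_1$, and write

$$
\Delta:=\lambda_1-\lambda_2,\qquad c_t:=\langle w^t,v_1\rangle,\qquad \mathcal E_t:=1-c_t^2 .
$$

Each $A_i$ is positive semidefinite with $\|A_i\|\le n_iR/n$. Hence

$$
\sum_{i=1}^N\|A_i\|\le R\qquad\text{and}\qquad 0<\Delta\le\lambda_1\le R. \tag{4}
$$

Part (b) of the following result is Theorem 1 of Wang et al. (2023). Part (a) is the stronger statement that our proof produces.

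**Theorem 1.** *Let Assumptions 1–3 hold, and let $\{w^t\}$ be generated by (3).*

*(a) If $c_0>0$ and*

$$
0<\eta\le\eta_\star:=\frac{c_0}{128R(T+1)}\sqrt{\frac{\Delta}{\lambda_1}}, \tag{5}
$$

*then, for every $t\ge0$,*

$$
c_{t+1}\ge c_t\qquad\text{and}\qquad \mathcal E_{t+1}\le\Big(1-\frac{c_0^2\Delta}{2}\eta\Big)\mathcal E_t. \tag{6}
$$

*(b) Put $C_1:=192\sqrt2R^2$, $C_2:=9216\sqrt2R\big(32R+\frac{\Delta}{12\sqrt2}\big)$, and*

$$
\bar\eta:=\min\Big\{\frac1{2\lambda_1},\ \frac1{\sqrt{6C_1}},\ \frac{\Delta}{24\sqrt2C_1},\ \frac{24\Delta}{C_2(T+1)},\ \frac{47}{\Delta}\Big\}.
$$

*If $c_0\ge\sqrt2/2$ and $0<\eta\le\bar\eta$, then, for every $t\ge1$,*

$$
c_t\ge\frac{\sqrt2}{2}\qquad\text{and}\qquad\sqrt{\mathcal E_t}\le\Big(1-\frac{\Delta}{48}\eta\Big)^t\sqrt{\mathcal E_0}. \tag{7}
$$

With $\eta=\eta_\star$ and $\epsilon\in(0,1)$, part (a) gives $\mathcal E_t\le\epsilon$ as soon as

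$$
t\ge\frac{256R\sqrt{\lambda_1}\,(T+1)}{c_0^3\,\Delta^{3/2}}\log\frac1\epsilon .
$$

By comparison, the step size $\bar\eta$ leads to a bound of order $(T+1)\Delta^{-2}\log(1/\epsilon)$.

**Remark 2.** If $c_0<0$, part (a) applies with $-v_1$ in place of $v_1$. Linear convergence thus holds from every initial point that is not orthogonal to $v_1$, with a step size depending on $|c_0|$. Wang et al. (2023, Remark 2) announce such an extension without proof.

## 4 PROOF OF THEOREM 1

The proof is organized around the relative error condition

$$
\|g-G(w)\|\le\delta\|G(w)\|. \tag{8}
$$

We first show that any direction $g$ satisfying (8) with a small $\delta$ makes progress from $w$. We then show that the aggregated gradient satisfies (8) at every iteration.

### 4.1 Bounding the Progress of One Step

**Lemma 1.** *Let Assumption 2 hold. Let $w\in\mathbb S^{d-1}$ have $c:=\langle w,v_1\rangle>0$, and let $g\in\mathbb R^d$ satisfy (8) with $0\le\delta\le\frac c4\sqrt{\Delta/\lambda_1}$. If $0<\eta\le1/(8\lambda_1)$, then $w-\eta g\neq0$ and*

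$$
c^+:=\frac{\langle w-\eta g,v_1\rangle}{\|w-\eta g\|}\ \ge\ c\Big(1+\frac{\Delta\eta}{4}(1-c^2)\Big). \tag{9}
$$

See Appendix A.1 for the proof. The lemma does not require $g$ to be tangent to the sphere at $w$. This matters because the summands of $g^t$ come from different tangent spaces.

### 4.2 Bounding the Relative Error

**Lemma 2.** *Let Assumptions 1 and 3 hold, and let $0<\delta\le1$. If $0<\eta\le\delta/(32R(T+1))$, then the iterates (3) are well defined and, for every $t\ge0$,*

$$
\|g^t-G(w^t)\|\le\delta\|G(w^t)\|.
$$

See Appendix A.2 for the proof. The lemma holds for every initial point, and its right-hand side involves only the current iterate. The delays therefore play no further role.

### 4.3 Combining the Two Bounds

*Part (a).* Set $\delta:=\frac{c_0}4\sqrt{\Delta/\lambda_1}\le\frac14$. Condition (5) reads $\eta\le\delta/(32R(T+1))$, so by Lemma 2 every pair $(w^t,g^t)$ satisfies (8). By (4), we also have $\eta\le1/(8\lambda_1)$. Hence Lemma 1 applies at iteration $t$ whenever $c_t\ge c_0$, and it then gives $c_{t+1}\ge c_t$. By induction, it applies at every iteration. Squaring (9) gives

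$$
c_{t+1}^2\ge c_t^2+\frac{c_t^2\Delta\eta}{2}\mathcal E_t\ge c_t^2+\frac{c_0^2\Delta\eta}{2}\mathcal E_t,
$$

and subtracting both sides from $1$ proves (6).

*Part (b).* We have $C_2\ge 9216\cdot32\sqrt2R^2$, while (4) gives $\Delta/R\le\sqrt{\Delta/\lambda_1}$. Since $c_0\ge1/\sqrt2$,

$$
\bar\eta\le\frac{24\Delta}{C_2(T+1)}\le\frac{\Delta}{12288\sqrt2R^2(T+1)}\le\frac{\eta_\star}{96}.
$$

Part (a) therefore yields $c_t\ge c_0\ge\sqrt2/2$ and $\mathcal E_t\le(1-\Delta\eta/4)^t\mathcal E_0$. As $\sqrt{1-\Delta\eta/4}\le1-\Delta\eta/8$, we obtain (7), even with $8$ in place of $48$. ∎

## 5 CONCLUSION & DISCUSSION

We have derived the linear convergence of IARG-PCA from a relative error bound and a one-step inequality. The argument recovers the theorem of Wang et al. (2023) in full and shows that the error contracts at every iteration, whatever the pattern of bounded delays.

We have not treated $k$-dimensional eigenspaces or the sharper local rate of Wang et al. (2026). The induction in Lemma 2 uses only the Lipschitz continuity of the component gradients and the fact that normalization is a nearest-point projection. It would be interesting to see how far it can shorten the analysis in those settings.

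## Appendix

## A PROOFS OF THE LEMMAS

### A.1 Proof of Lemma 1

*Proof.* Put $B:=\lambda_1I-A$, $f:=w^\top Bw$, and $u:=v_1-cw$. Then $Bv_1=0$, and the other eigenvalues of $B$ lie in $[\Delta,\lambda_1]$. Moreover, $G(w)=(I-ww^\top)Bw=Bw-fw$ is orthogonal to $w$. Consequently,

$$
\|u\|^2=1-c^2\le\frac f\Delta,\qquad \|G(w)\|^2\le\|Bw\|^2\le\lambda_1f,\qquad \langle G(w),u\rangle=-cf. \tag{10}
$$

Condition (8) gives $\|g\|\le2\|G(w)\|$. Using (8), (10), and the Cauchy–Schwarz inequality, we obtain

$$
-\langle g,u\rangle\ge cf-\delta\sqrt{\lambda_1f}\sqrt{\frac f\Delta}\ge\frac{3cf}4,\qquad \eta\|g\|^2\le4\eta\lambda_1f\le\frac f2. \tag{11}
$$

Let $\rho:=\|w-\eta g\|$. Since $\eta\|g\|\le2\eta\lambda_1\le1/4$, we have $0<\rho\le2$. Also,

$$
\rho\le\frac{1+\rho^2}{2}=1-\eta\langle g,w\rangle+\frac{\eta^2}2\|g\|^2 .
$$

Together with (11), this gives

$$
\rho\,(c^+-c)=c-\eta\langle g,v_1\rangle-c\rho\ \ge\ -\eta\langle g,u\rangle-\frac{c\eta^2}{2}\|g\|^2\ \ge\ \frac{\eta cf}{2}.
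$$

Dividing by $\rho\le2$ and using $f\ge\Delta(1-c^2)$ proves (9). ∎

### A.2 Proof of Lemma 2

*Proof.* For unit vectors $y$ and $w$, the identity

$$
G_i(y)-G_i(w)=(y^\top A_iy)(y-w)+\big((y+w)^\top A_i(y-w)\big)w-A_i(y-w)
$$

shows that

$$
\|G_i(y)-G_i(w)\|\le4\|A_i\|\,\|y-w\|. \tag{12}
$$

The iterates are well defined because $\eta\|g^s\|\le\eta\sum_i\|A_i\|\le\eta R<1$. Since $w^{s+1}$ is the point of the sphere nearest to $w^s-\eta g^s$, both $w^{s+1}$ and $w^s$ lie within $\eta\|g^s\|$ of that vector. Hence

$$
\|w^{s+1}-w^s\|\le2\eta\|g^s\|. \tag{13}
$$

Now fix $t\ge0$ and assume the claim at all earlier iterations, which is vacuous for $t=0$. Define

$$
D:=4R\sum_{s=(t-T)_+}^{t-1}\|w^{s+1}-w^s\|.
$$

Every $w^s$ with $(t-T)_+\le s\le t$ lies within $D/(4R)$ of $w^t$. By Assumption 3, this includes every $w^{\tau_i(t)}$. Summing (12) over $i$ and using $\sum_i\|A_i\|\le R$, we obtain

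$$
\|g^t-G(w^t)\|\le D\qquad\text{and}\qquad\|G(w^s)\|\le\|G(w^t)\|+D\quad\text{for }(t-T)_+\le s\le t. \tag{14}
$$

For $s<t$, the induction hypothesis and $\delta\le1$ give $\|g^s\|\le2\|G(w^s)\|$. By (13) and (14), each of the at most $T$ summands in the definition of $D$ is thus at most $4\eta(\|G(w^t)\|+D)$. Since $16RT\eta\le\delta/2\le1/2$,

$$
D\le16RT\eta\,\big(\|G(w^t)\|+D\big)\le\frac\delta2\|G(w^t)\|+\frac D2 .
$$

Therefore $D\le\delta\|G(w^t)\|$, and the first inequality in (14) completes the induction. ∎
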